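\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Limits of Constant Mark-Up Pricing:\\ Exact Profit Guarantees from Bounds on Demand Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a seller with constant marginal cost who knows only that the absolute elasticity of a buyer's demand lies in $[a,b]$, with $a>1$. If elasticity is nondecreasing in price and $b=a+1$, Bergemann, Heumann, and Morris (2023) show that a uniform price earns the share $(1-1/a)^a$ of the efficient surplus. We find the largest share that any mechanism can guarantee, for every range, with and without monotonicity. A uniform price is always optimal among deterministic mechanisms. With monotone elasticity it is optimal among all mechanisms exactly up to an explicit threshold, beyond which the seller offers rationed service at lower mark-ups. The share $(1-1/a)^a$ extends past $b=a+1$ if and only if $a<2$, and the admissible range grows exponentially in $1/(a-1)$. Without monotonicity a random price is optimal, and that share is unattainable for every $b>a$.

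\medskip
\noindent\textsc{JEL Classification:} D42, D47, D82.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

A seller who knows the elasticity of demand can price well while knowing nothing about its level. \citet{bhm23}, henceforth BHM, make this precise in the quantity discrimination model of \citet{mr84}. If marginal cost is constant and every buyer has absolute demand elasticity $a>1$, then a uniform price of $a/(a-1)$ times cost earns the share $(1-1/a)^a$ of the efficient surplus. No mechanism guarantees more.

But elasticities are hard to estimate, and they differ across buyers. In their Theorem 4, BHM show that some ignorance is free. The same price secures the same share if the elasticity lies anywhere in $[a,a+1]$ and is nondecreasing in price. This leaves three questions. Is a range of width one the most that the seller can tolerate? Is monotonicity needed? And what should she do when the range is wider?

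We answer these questions by solving the seller's problem for every range $[a,b]$. The buyer's type is his entire demand curve, and the seller may use any menu of lotteries over quantities. Nonlinear tariffs alone turn out to be of no help: no deterministic mechanism has a better guarantee than the best uniform price (Theorem \ref{th:det}).

Suppose first that elasticity is nondecreasing in price. An optimal mechanism is then a menu of service classes, each with a constant unit price and a probability of delivery (Theorems \ref{th:menu} and \ref{th:upper}). Buyers with elastic demand accept unreliable service in return for a low mark-up. A single uniform price is optimal if and only if
\[
b-a\le 1\qquad\text{or}\qquad \frac{b-1}{a-1}\le\Big(1+\frac{1}{b-a}\Big)^{b-a}.
\]
Beyond this threshold the gain from rationing can be large. For fixed $a$, the optimal guarantee falls like $1/\log b$, while the deterministic guarantee falls like $(a-1)(\log b)/b$.

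The solution shows exactly how far the guarantee of BHM extends (Theorem \ref{th:window}). If $a\ge2$, their range cannot be widened by any mechanism. If $a<2$, it can. As $a\downarrow1$, the largest admissible $b$ is asymptotic to
\[
(a-1)\exp\Big(\frac{1}{a-1}+2-e\Big).
\]
For example, the share that BHM obtain on $[1.05,\,2.05]$ can be guaranteed on $[1.05,\,30000]$.

We then remove monotonicity. Screening is now useless, and a random posted price is optimal (Theorem \ref{th:nonmono}). The reciprocal of the optimal guarantee is
\[
\log\frac{b-1}{a-1}+\Big(\frac{b}{b-1}\Big)^{b}+\frac1{a-1}-\frac1{b-1}.
\]
The guarantee is below $(1-1/a)^a$ whenever $b>a$. Thus no uncertainty about elasticity is free once monotonicity is dropped.

\subsection{Related Literature}

The closest result is Theorem 4 of BHM. The proof of our Lemma \ref{lem:iso} adapts their comparison of a demand curve with an iso-elastic one. To our knowledge, optimal guarantees for wider ranges, or without monotonicity, have not been derived. \citet{bhm25} obtain optimal guarantees in procurement against all convex cost functions, and also consider randomization. Their guarantees come from the known curvature of the principal's own payoff. Our principal has linear cost, and it is the agent's curvature that is uncertain.

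\citet{cpp21} and \citet{weber25} study the choice of a single price under limited knowledge of demand, measured against monopoly profit. In Weber's analysis performance is determined by the extreme parameter values, as it is in our Corollary \ref{cor:det}. We use the efficient surplus as the benchmark and optimize over all mechanisms.

Section \ref{sec:nonmono} uses two devices from single-unit pricing, the equal-revenue demand curve and the log-uniform random price; see \citet{neeman03}, \citet{em10}, and \citet{hr14}. \citet{ar03} and \citet{ks18} bound the share of surplus captured by uniform pricing. The additional step here is to show that such a bound also restricts nonlinear and stochastic mechanisms. Our averaging over the scale of demand follows the Hunt--Stein invariance argument from statistics. Scale invariance and random mark-ups also appear in the prior-independent auctions of \citet{hjl20}.

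Selling unreliable service at a discount is the idea of priority pricing in \citet{hr81} and \citet{cw87}. Our seller has no capacity constraint, so rationing acts as a damaged good in the sense of \citet{dm96}. \citet{yang26} gives general conditions under which a family of allocations suffices for screening when types are one-dimensional and ordered. Our types are neither.

\section{Model}

A seller produces a quantity $q\ge0$ at a constant marginal cost, normalized to one. A buyer who pays $t$ receives $h(q)-t$ and evaluates lotteries by their expectation. The function $h$ is his private type. It is continuous, increasing, and strictly concave, with $h(0)=0$. Its derivative is continuous on $(0,\infty)$ and takes every value in $[1,\infty)$.

Demand $D_h\triangleq(h')^{-1}$ is piecewise continuously differentiable on $[1,\infty)$, with elasticity $\eta_h(p)\triangleq pD_h'(p)/D_h(p)$. It is convenient to write $a=1+\sigma$ and $b=1+\tau$, with $0<\sigma\le\tau<\infty$. We denote by $\mathcal N(\sigma,\tau)$ the class of types with
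\begin{equation}\label{eq:range}
1+\sigma\le|\eta_h(p)|\le1+\tau\qquad\text{for }p\ge1.
\end{equation}
We denote by $\mathcal H(\sigma,\tau)$ the subclass in which $|\eta_h|$ is nondecreasing on $[1,\infty)$. The buyer's surplus at a uniform price $p$ and the efficient surplus are
\[
V_h(p)\triangleq\max_q\{h(q)-pq\}=\int_p^\infty D_h(w)\,dw,\qquad S_h\triangleq V_h(1).
\]
The \emph{rescaling} of $h$ by $\theta>0$ is the type $q\mapsto\theta h(q/\theta)$. It has demand $\theta D_h$ and efficient surplus $\theta S_h$. Both classes are closed under rescaling.

A mechanism $M$ on a class $\mathcal C$ assigns to each $h\in\mathcal C$ a random quantity $q_h$ with finite mean and an expected payment $t_h$, subject to
\[
\E h(q_h)-t_h\ge\max\{0,\ \E h(q_g)-t_g\}\qquad\text{for all }h,g\in\mathcal C.
\]
It is \emph{deterministic} if no $q_h$ is random. Profit is $\Pi_{h,M}\triangleq t_h-\E q_h$, and $M$ \emph{guarantees} $\beta$ if $\Pi_{h,M}\ge\beta S_h$ for all $h\in\mathcal C$. For a finitely supported distribution $F$ on $\mathcal C$, let $\Pi_{F,M}$ and $S_F$ be the corresponding expectations. We study the two problems
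\[
\text{(A)}\quad\sup_M\inf_F\frac{\Pi_{F,M}}{S_F},\qquad\qquad
\text{(B)}\quad\inf_F\sup_M\frac{\Pi_{F,M}}{S_F}.
\]
The value of (A) is the optimal guarantee, and it is at most the value of (B). We write it as $G(\sigma,\tau)$ for the class $\mathcal H(\sigma,\tau)$ and as $G^N(\sigma,\tau)$ for $\mathcal N(\sigma,\tau)$.

Call $\beta$ \emph{finitely attainable} on $\mathcal C$ if every finite subset of $\mathcal C$ admits a mechanism that guarantees $\beta$. This notion lets us bound both problems at once.

\begin{lemma}[Finite Sets of Types]\label{lem:finite}\quad\newline
If $\beta$ is not finitely attainable on $\mathcal C$, then the value of (B) is at most $\beta$.
\end{lemma}

\begin{proof}
Take a finite set $T$ on which no mechanism guarantees $\beta$. Mechanisms on $T$ can be mixed, so the vectors $(\Pi_{h,M}/S_h)_{h\in T}$ form a convex set. This set misses the open orthant in which all coordinates exceed $\beta$. Separation gives weights $w_h\ge0$, summing to one, with $\sum_h w_h\Pi_{h,M}/S_h\le\beta$ for every $M$. Let $F$ put probability proportional to $w_h/S_h$ on $h$.
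\end{proof}

The iso-elastic types will serve as a benchmark. For $s\in[\sigma,\tau]$ and $\theta>0$, define
\begin{equation}\label{eq:isotype}
h_{s,\theta}(q)\triangleq\kappa_s\theta^{1-\gamma_s}q^{\gamma_s},\qquad
\gamma_s\triangleq\frac{s}{s+1},\qquad\kappa_s\triangleq(s+1)s^{-\gamma_s}.
\end{equation}
This type has $D(p)=s\theta p^{-s-1}$, $V(p)=\theta p^{-s}$, and $S=\theta$. At the uniform price $p=e^y$ it yields the profit share
\[
r(s,y)\triangleq s(1-e^{-y})e^{-sy}.
\]
The function $r$ is log-concave in $s$. In $y$, it is strictly increasing up to $y^*(s)$ and strictly decreasing afterwards, where
\[
y^*(s)\triangleq\log\Big(1+\frac1s\Big),\qquad
\rho(s)\triangleq r(s,y^*(s))=\Big(\frac{s}{s+1}\Big)^{s+1}.
\]
In this notation, Theorem 4 of BHM says that a uniform price guarantees $\rho(\sigma)$ on $\mathcal H(\sigma,\sigma+1)$.

\section{Profit Guarantees with Monotone Elasticity}

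\subsection{Deterministic Mechanisms}

We begin with a result that applies to both classes. A buyer can be of any size, so every shape of demand occurs at a size that suits the cheapest offer in the tariff.

\begin{theorem}[Deterministic Mechanisms]\label{th:det}\quad\newline
Let $\mathcal C\subseteq\mathcal N(\sigma,\tau)$ be closed under rescaling. If a deterministic mechanism guarantees $\beta>0$ on $\mathcal C$, then so does a uniform price.
\end{theorem}

\begin{proof}
Every type has $t_g>q_g$, and participation then forces $q_g>0$. Let $p\triangleq\inf_g t_g/q_g\ge1$, and take offers $(q_n,t_n)$ of the mechanism with $t_n/q_n\to p$.

Fix $h\in\mathcal C$ and let $z\triangleq D_h(p)$. Rescale $h$ by $\theta_n\triangleq q_n/z$, and write the offer assigned to this type as $(\theta_nz_n,\theta_nR_n)$. Since $R_n\ge pz_n$ and the type could choose $(q_n,t_n)$,
\[
V_h(p)\ge h(z_n)-pz_n\ge h(z_n)-R_n\ge h(z)-\frac{t_n}{q_n}z\longrightarrow V_h(p).
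\]
Hence $R_n-pz_n\to0$, and $z_n\to z$ by strict concavity. The guarantee gives $R_n-z_n\ge\beta S_h$. In the limit, $(p-1)D_h(p)\ge\beta S_h$.
\end{proof}

To evaluate uniform prices we use the elasticity of the buyer's surplus,
\[
s_h(y)\triangleq-\frac{d}{dy}\log V_h(e^y)=\frac{e^yD_h(e^y)}{V_h(e^y)}.
\]

\begin{lemma}[Iso-Elastic Comparison]\label{lem:iso}\quad\newline
For $h\in\mathcal H(\sigma,\tau)$, the function $s_h$ is continuous and nondecreasing on $[0,\infty)$, takes values in $[\sigma,\tau]$, and satisfies
\[
(e^y-1)D_h(e^y)\ge r(s_h(y),y)\,S_h .
\]
\end{lemma}

\begin{proof}
Continuity is immediate. With $p=e^y$,
\[
\frac1{s_h(y)}=\int_1^\infty\frac{D_h(p\xi)}{D_h(p)}\,d\xi
=\int_1^\infty\exp\Big(-\int_1^\xi|\eta_h(pw)|\frac{dw}{w}\Big)d\xi .
\]
The right side is nonincreasing in $p$ and lies in $[1/\tau,1/\sigma]$. Monotonicity of $s_h$ gives $V_h(e^y)\ge e^{-s_h(y)y}S_h$. Finally, profit equals $s_h(y)(1-e^{-y})V_h(e^y)$.
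\end{proof}

Let $\ell(s)$ be the average of $1/w$ over $w\in[s,\tau]$:
\[
\ell(s)\triangleq\frac{\log(\tau/s)}{\tau-s}\quad\text{for }0<s<\tau,\qquad\ell(\tau)\triangleq\frac1\tau .
\]
We will use three properties of $\ell$. First, for $s<\tau$ and $y>0$,
\begin{equation}\label{eq:ell}
r(\tau,y)\ge r(s,y)\iff y\le\ell(s),
\end{equation}
with equality at $y=\ell(s)$. Second, $\ell(s)\ge1/\tau>y^*(\tau)$. Third, $y^*(\sigma)$ is the average of $1/w$ over $[\sigma,\sigma+1]$, so
\begin{equation}\label{eq:one}
y^*(\sigma)\le\ell(\sigma)\iff\tau\le\sigma+1 .
\end{equation}

\begin{corollary}[Deterministic Profit Guarantee]\label{cor:det}\quad\newline
The optimal deterministic guarantee on $\mathcal H(\sigma,\tau)$ is
\[
G^D(\sigma,\tau)=r\big(\sigma,\min\{\ell(\sigma),y^*(\sigma)\}\big).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:iso} and log-concavity, the price $e^y$ guarantees $\min\{r(\sigma,y),r(\tau,y)\}$, and the iso-elastic types show that this is exact. The minimum equals $r(\sigma,y)$ for $y\le\ell(\sigma)$. For larger $y$ it equals $r(\tau,y)$, which is decreasing there. Maximize over $y$ and apply Theorem \ref{th:det}.
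\end{proof}

\subsection{A Menu of Service Classes}

A \emph{service class} is a pair $(x,p)$. A buyer who selects it is served with probability $x$, in which case he buys as much as he likes at the unit price $p$. Otherwise he receives and pays nothing. His payoff is $xV_h(p)$.

The optimal guarantee has the same form as $G^D$, with $\ell$ replaced by a higher curve $Y$. This curve is built from the equation
\begin{equation}\label{eq:ode}
y'(s)=\big(e^{y(s)}-1\big)\Big(y(s)-\frac1s\Big),
\end{equation}
which describes how the log price must fall with elasticity if the profit share is to stay constant along an incentive compatible menu.

\begin{lemma}[Mark-Up Curve]\label{lem:curve}\quad\newline
(i) There is a threshold $\hat s\in(0,\tau)$ such that, for $s\in(0,\tau)$,
\begin{equation}\label{eq:shat}
s\ge\hat s\iff\frac\tau s\le\Big(1+\frac1{\tau-s}\Big)^{\tau-s}\iff(\tau-s)\big(e^{\ell(s)}-1\big)\le1,
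\end{equation}
with equalities at $\hat s$. The gap $\hat m\triangleq\tau-\hat s$ is continuous and strictly increasing in $\tau$, and equals $1$ at $\tau=2$. Moreover $\tau/\hat s<e$, and $\tau/\hat s\to e$ as $\tau\to\infty$.

\noindent(ii) Let $Y\triangleq\ell$ on $[\hat s,\tau]$, and continue $Y$ to the left of $\hat s$ as the solution of \eqref{eq:ode}. This solution exists on $(0,\hat s]$, is strictly decreasing, and satisfies $\ell(s)<Y(s)<1/s$ on $(0,\hat s)$.
\end{lemma}

\begin{proof}
(i) The function $m\log(1+1/m)$ is strictly concave and increases from $0$ to $1$. So $K(m)\triangleq(1+1/m)^{-m}$ is strictly convex and decreases from $1$ to $1/e$. It follows that $(1-K(m))/m$ is strictly decreasing, and its limits at $0$ and $\infty$ are $\infty$ and $0$. Let $\hat m$ be the point where it equals $1/\tau$, and set $\hat s\triangleq\tau-\hat m=\tau K(\hat m)$. Then $\tau-s\le\hat m$ if and only if $s/\tau\ge K(\tau-s)$, which is \eqref{eq:shat}. The remaining claims follow from $K(1)=1/2$ and $\tau/\hat s=1/K(\hat m)$.

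(ii) We have $Y(\hat s)<1/\hat s$. At any point where $Y=1/s$, the derivative of $Y-1/s$ is $1/s^2>0$. So there is no such point to the left of $\hat s$. Hence $Y'<0$ and $Y(\hat s)\le Y(s)<1/s$, and the solution extends to all of $(0,\hat s]$. Next, $\Delta(s)\triangleq(\tau-s)Y(s)-\log(\tau/s)$ vanishes at $\hat s$, and
\[
\Delta'(s)=\Big(\frac1s-Y\Big)\big(1-(\tau-s)(e^Y-1)\big).
\]
The product $(\tau-s)(e^Y-1)$ is strictly decreasing and equals one at $\hat s$. Thus $\Delta'<0$ and $\Delta>0$ on $(0,\hat s)$.
\end{proof}

We can now define the mechanism. Let
\begin{equation}\label{eq:beta}
y_0\triangleq\min\{Y(\sigma),y^*(\sigma)\},\qquad\beta^*\triangleq r(\sigma,y_0).
\end{equation}
If $y_0\le\ell(\sigma)$, set $k\triangleq\sigma$ and $y^\circ(\sigma)\triangleq y_0$.

If $y_0>\ell(\sigma)$, then $\sigma<\hat s$. Let $y^\circ$ solve \eqref{eq:ode} with $y^\circ(\sigma)=y_0$. Solutions cannot cross and zero is a solution, so $0<y^\circ\le Y$ on $[\sigma,\hat s]$. In particular $y^\circ$ has a negative derivative. Since $y^\circ(\sigma)>\ell(\sigma)$ and $y^\circ(\hat s)\le\ell(\hat s)$, we can choose $k\in(\sigma,\hat s]$ with $y^\circ(k)=\ell(k)$.

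In either case, the mechanism $M^*$ offers the service classes
\begin{equation}\label{eq:menu}
x^\circ(j)\triangleq\frac{\beta^*}{r(j,y^\circ(j))},\qquad p^\circ(j)\triangleq e^{y^\circ(j)},\qquad j\in[\sigma,k].
\end{equation}
When $k=\sigma$, this is a uniform price.

\begin{theorem}[Profit Guarantee of the Service Menu]\label{th:menu}\quad\newline
The mechanism $M^*$ guarantees $\beta^*$ on $\mathcal H(\sigma,\tau)$.
\end{theorem}

\begin{proof}
We have $x^\circ(\sigma)=1$. If $k>\sigma$, then \eqref{eq:ode} gives $(\log x^\circ)'(j)=j\,y^{\circ\prime}(j)<0$. So every $x^\circ(j)$ is a probability. The buyer's log payoff from class $j$ has derivative
\[
\frac{d}{dj}\log\big(x^\circ(j)V_h(p^\circ(j))\big)=y^{\circ\prime}(j)\big(j-s_h(y^\circ(j))\big).
\]
By Lemma \ref{lem:iso}, the last factor is strictly increasing in $j$ and is nonpositive at $j=\sigma$. The buyer therefore has a unique best class $j$. Writing $s\triangleq s_h(y^\circ(j))$, either $s=j$, or $j=k$ and $s\in[k,\tau]$. The second alternative also covers the case $k=\sigma$.

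Under both alternatives $r(s,y^\circ(j))\ge r(j,y^\circ(j))$. Under the second, this follows from $y^\circ(k)\le\ell(k)$, \eqref{eq:ell}, and log-concavity. By Lemma \ref{lem:iso}, profit is at least $x^\circ(j)\,r(j,y^\circ(j))S_h=\beta^*S_h$.
\end{proof}

The least elastic buyers pay the highest mark-up and are always served. More elastic buyers pay less and are served less often, and the most elastic ones share a single class.

\subsection{The Minmax Bound}

We now show that no mechanism does better, even against iso-elastic types alone. The difficulty is that the seller can screen on both scale and curvature with arbitrary lotteries. Averaging removes the scale. H\"older's inequality then shows that, for a given cost and a given value to the intended buyer, an all-or-nothing lottery is the least tempting one for buyers with less elastic demand.

\begin{lemma}[Reduction to Service Classes]\label{lem:red}\quad\newline
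If $\beta>0$ is finitely attainable on the types \eqref{eq:isotype}, then there are functions $x:[\sigma,\tau]\to(0,1]$ and $y:[\sigma,\tau]\to(0,\infty)$ such that
\begin{align}
x(s)\,r(s,y(s))&\ge\beta&&\text{for all }s,\label{eq:P}\\
x(s')e^{-s'y(s')}&\ge x(s)e^{-s'y(s)}&&\text{for all }s'<s.\label{eq:IC}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} If type $h_{s,\theta}$ receives $(q,t)$, define $R(s,\theta)\triangleq t/\theta$ and $A(s,\theta;\gamma)\triangleq\E(q/\theta)^\gamma$ for $\gamma\in(0,1]$. Let $U(s,\theta)\triangleq\kappa_sA(s,\theta;\gamma_s)-R(s,\theta)$. The guarantee, participation, and incentive compatibility give
\begin{gather}
R(s,\theta)-A(s,\theta;1)\ge\beta,\qquad U(s,\theta)\ge0,\label{eq:m1}\\
\lambda U(s',\lambda\theta)\ge\kappa_{s'}\lambda^{1-\gamma_{s'}}A(s,\theta;\gamma_{s'})-R(s,\theta)\qquad(\lambda>0).\label{eq:m2}
\end{gather}
Omitting $(s,\theta)$, the inequalities of Jensen and H\"older give, for $0<\gamma'<\gamma<1$,
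\begin{equation}\label{eq:m3}
A(\gamma)\le A(1)^\gamma,\qquad A(\gamma)\le A(\gamma')^{\alpha}A(1)^{1-\alpha},\qquad\alpha\triangleq\frac{1-\gamma}{1-\gamma'}.
\end{equation}
Since $A(1)\le R\le\kappa_sA(1)^{\gamma_s}$, all the numbers $R$ and $A$ lie in $[0,B]$, where $B\triangleq\max\{1,\max_s\kappa_s^{s+1}\}$.

Each instance of \eqref{eq:m1}--\eqref{eq:m3} defines a closed subset of a product of copies of $[0,B]$. Finitely many instances involve finitely many types, so they can be satisfied together by hypothesis. By Tychonoff's theorem, there are numbers that satisfy all instances at once.

\emph{Step 2: averaging.} Every abelian group has an invariant mean: a positive linear functional on all bounded real functions that preserves constants and is invariant under translation \citep[Section 1.2]{greenleaf69}. Apply such a mean to the variable $\theta$ in the multiplicative group $(0,\infty)$. We obtain numbers $R(s)$, $A(s;\gamma)$, and $U(s)$.

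These satisfy \eqref{eq:m1} and \eqref{eq:m2} by linearity and invariance, with $U(s')$ in place of $U(s',\lambda\theta)$. They also satisfy \eqref{eq:m3}, because its right sides are continuous and concave, and hence are infima of affine functions.

\emph{Step 3: the equivalent service class.} Fix $s$ and write $\gamma=\gamma_s$. By \eqref{eq:m1} and \eqref{eq:m3}, $A(s;\gamma)$ and $A(s;1)$ are positive. Define $x,z,p>0$ by
\[
xz=A(s;1),\qquad xz^\gamma=A(s;\gamma),\qquad xzp=R(s).
\]
Then $p>1$ by \eqref{eq:m1}. The first inequality in \eqref{eq:m3} gives $x\le1$. The second gives $A(s;\gamma')\ge xz^{\gamma'}$ for $\gamma'<\gamma$. So \eqref{eq:m2} implies
\begin{equation}\label{eq:m4}
\lambda U(s')\ge x\big(h_{s',\lambda}(z)-pz\big)\qquad\text{for all }s'\le s\text{ and }\lambda>0,
\end{equation}
with equality at $s'=s$ and $\lambda=1$.

The derivatives in $\lambda$ must agree at that point, so $U(s)=(1-\gamma)x\,h_{s,1}(z)$. Together with the equality in \eqref{eq:m4}, this gives $pz=\gamma h_{s,1}(z)$, that is, $h_{s,1}'(z)=p$. Thus $z$ is the demand of $h_{s,1}$ at price $p$, and
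\[
U(s)=xp^{-s},\qquad R(s)-A(s;1)=x\,r(s,\log p).
\]
Set $x(s)\triangleq x$ and $y(s)\triangleq\log p$. This proves \eqref{eq:P}. For $s'<s$, choose $\lambda$ so that $z$ is also the demand of $h_{s',\lambda}$ at price $p$. Then \eqref{eq:m4} reads $U(s')\ge xp^{-s'}$, which is \eqref{eq:IC}.
\end{proof}

\begin{theorem}[Optimal Guarantee with Monotone Elasticity]\label{th:upper}\quad\newline
On $\mathcal H(\sigma,\tau)$, problems (A) and (B) have the common value
\[
G(\sigma,\tau)=r\big(\sigma,\min\{Y(\sigma),y^*(\sigma)\}\big),
\]
and $M^*$ is optimal. The value is unchanged if the buyer is known to be iso-elastic.
\end{theorem}

\begin{proof}
By Theorem \ref{th:menu} and Lemmas \ref{lem:finite} and \ref{lem:red}, it suffices to show that \eqref{eq:P}--\eqref{eq:IC} have no solution with $\beta>\beta^*$. Suppose they have one. With $u(s)\triangleq\log x(s)-sy(s)$, the constraints become
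\begin{align}
u(s)+\log\big(s(1-e^{-y(s)})\big)&\ge\log\beta,\label{eq:P2}\\
u(s)+(s-s')y(s)&\le u(s')\qquad\text{for }s'<s.\label{eq:IC2}
\end{align}
In particular, $u$ is decreasing.

Since $x(\sigma)\le1$, we have $r(\sigma,y(\sigma))>r(\sigma,y_0)$. This rules out $y_0=y^*(\sigma)$. Hence $y_0=Y(\sigma)<y^*(\sigma)$ and $\sigma<\tau$. It also forces $y(\sigma)>y_0$, and so
\begin{equation}\label{eq:start}
u(\sigma)\le-\sigma y_0 .
\end{equation}
Combining \eqref{eq:P2} and \eqref{eq:IC2} at $\tau$ gives, for every $s<\tau$,
\begin{equation}\label{eq:top}
\log\beta\le u(s)+f_s(y(\tau)),\qquad f_s(y)\triangleq\log\big(\tau(1-e^{-y})\big)-(\tau-s)y .
\end{equation}
The function $f_s$ is concave, with derivative $1/(e^y-1)-(\tau-s)$. Also,
\[
f_s(\ell(s))=\log\big(s(1-e^{-\ell(s)})\big).
\]

\emph{Case 1: $\sigma\le\hat s$.} On $[\sigma,\hat s]$ define
\[
\bar u(s)\triangleq\log\beta^*-\log\big(s(1-e^{-Y(s)})\big).
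\]
Then $\bar u(\sigma)=-\sigma y_0$, and $\bar u'=-Y$ by \eqref{eq:ode}. With $\delta\triangleq\log(\beta/\beta^*)>0$, condition \eqref{eq:P2} yields
\begin{equation}\label{eq:impl}
u(s)\le\bar u(s)+\delta\quad\Longrightarrow\quad y(s)\ge Y(s).
\end{equation}

We claim that $u(\hat s)\le\bar u(\hat s)$. If $\sigma=\hat s$, this is \eqref{eq:start}. Otherwise take an equally spaced grid $\sigma=s_0<\dots<s_n=\hat s$ whose mesh $d$ satisfies $2dy_0\le\delta$. We show by induction that
\begin{equation}\label{eq:ind}
u(s_i)\le\bar u(\sigma)-d\sum_{j=1}^iY(s_j)\le\bar u(s_i)+dy_0 .
\end{equation}
The second inequality holds for all $i$, because $Y$ is positive, decreasing, and at most $y_0$. The first holds for $i=0$ by \eqref{eq:start}. If it holds for $i$, then
\[
u(s_{i+1})\le u(s_i)\le\bar u(s_{i+1})+2dy_0 .
\]
So $y(s_{i+1})\ge Y(s_{i+1})$ by \eqref{eq:impl}, and \eqref{eq:IC2} gives $u(s_{i+1})\le u(s_i)-dY(s_{i+1})$. This proves \eqref{eq:ind}. Letting $d\to0$ proves the claim.

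By \eqref{eq:shat}, $f_{\hat s}$ is maximized at $\ell(\hat s)=Y(\hat s)$. Hence \eqref{eq:top} gives
\[
\log\beta\le\bar u(\hat s)+f_{\hat s}(\ell(\hat s))=\log\beta^*,
\]
a contradiction. Note that this case uses the bound $x(s)\le1$ only at $s=\sigma$.

\emph{Case 2: $\sigma>\hat s$.} Now $y_0=\ell(\sigma)$, and $f_\sigma$ is increasing on $(0,y_0]$ by \eqref{eq:shat}. If $y(\tau)\le y_0$, then \eqref{eq:start} and \eqref{eq:top} give $\log\beta\le-\sigma y_0+f_\sigma(y_0)=\log\beta^*$. If $y(\tau)>y_0$, then $x(\tau)\le1$ and $y_0>y^*(\tau)$ give $\beta\le r(\tau,y_0)=\beta^*$. Both are contradictions.
\end{proof}

Because the two values agree, the bound is not an artifact of the seller's lack of a prior. There are distributions that hold her arbitrarily close to $G$ even when she knows them. We can also say exactly when one mark-up is enough. By a \emph{random price} we mean a uniform price drawn from a fixed distribution on $[1,\infty)$ and shown to the buyer before he chooses a quantity.

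\begin{corollary}[Optimality of a Constant Mark-Up]\label{cor:uniform}\quad\newline
A uniform price is optimal on $\mathcal H(\sigma,\tau)$ if and only if
\[
\tau\le\sigma+1\qquad\text{or}\qquad\frac\tau\sigma\le\Big(1+\frac1{\tau-\sigma}\Big)^{\tau-\sigma}.
\]
Otherwise no deterministic mechanism and no random price is optimal.
\end{corollary}

\begin{proof}
We have $Y(\sigma)\ge\ell(\sigma)$, with equality exactly when $\sigma\ge\hat s$. Also, $r(\sigma,\cdot)$ is strictly increasing up to $y^*(\sigma)$. So $G=G^D$ if and only if $y^*(\sigma)\le\ell(\sigma)$ or $\sigma\ge\hat s$. Now use \eqref{eq:one} and \eqref{eq:shat}.

Suppose both conditions fail, so that $\sigma<\hat s$, and that a nondegenerate random price guarantees $G$. Use its own moments, which do not depend on $\theta$, in the proof of Lemma \ref{lem:red}. Jensen's inequality is strict, so $x(\sigma)<1$. Dividing the function $x$ by $x(\sigma)$ gives a solution of \eqref{eq:P}--\eqref{eq:IC} with $\beta>G$ and value one at $\sigma$. Case 1 of the preceding proof excludes this.
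\end{proof}

\section{Boundaries of the Profit Guarantee}

We now use Theorem \ref{th:upper} to measure the cost of uncertainty about elasticity. Our estimates rest on an approximate first integral of \eqref{eq:ode}. On $(0,\hat s]$, define
\[
W(s)\triangleq\frac1{s(1-e^{-Y(s)})},\qquad\psi(s)\triangleq\frac{Y(s)}{1-e^{-Y(s)}}=sW(s)Y(s).
\]
Then $1\le\psi\le1+Y$. Equation \eqref{eq:ode} gives
\[
W'=-\frac\psi s,\qquad\Big(W+\log s+\frac{Y}{e^Y-1}\Big)'=-(\psi-1)Y .
\]
At $\hat s$ we have $e^Y-1=1/\hat m$ and $\hat mY=\log(\tau/\hat s)$. Integrating, we obtain for every $s\le\hat s$
\begin{equation}\label{eq:integral}
W(s)+\frac{Y(s)}{e^{Y(s)}-1}=\log\frac\tau s+\frac{\tau+1}{\hat s}-1+J(s),\qquad0\le J(s)\le\int_s^{\hat s}Y(w)^2dw .
\end{equation}

\subsection{Wide Ranges of Elasticity}

\begin{proposition}[Value of Rationing]\label{prop:wide}\quad\newline
For fixed $\sigma$, as $\tau\to\infty$,
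\[
\frac1{G(\sigma,\tau)}=\log\frac\tau\sigma+e-1+o(1),\qquad G^D(\sigma,\tau)\sim\frac{\sigma\log\tau}{\tau}.
\]
\end{proposition}

\begin{proof}
The second claim follows from Corollary \ref{cor:det}. For the first, Lemma \ref{lem:curve} gives $\hat s\to\infty$ and $(\tau+1)/\hat s\to e$. By \eqref{eq:integral}, $W(s)\to\infty$ for each fixed $s$, and so $Y(s)\to0$. Since $Y(w)^2\le1/w^2$, dominated convergence gives $J(\sigma)\to0$. Thus
\[
W(\sigma)+1=\log(\tau/\sigma)+e-1+o(1).
\]
For large $\tau$ we have $y_0=Y(\sigma)$, and hence
\[
1/G=W(\sigma)e^{\psi(\sigma)/W(\sigma)}=W(\sigma)+1+o(1),
\]
which proves the claim.
\end{proof}

The ratio $G/G^D$ therefore grows like $\tau/(\sigma\log^2\tau)$.

\subsection{The Largest Range without Loss}

The best share that the seller could guarantee if she knew the elasticity to be $1+\sigma$ is $\rho(\sigma)$. The widest range on which she can keep that share is described by
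\[
\tau^*(\sigma)\triangleq\sup\{\tau\ge\sigma:\ G(\sigma,\tau)=\rho(\sigma)\}.
\]
BHM show that $\tau^*(\sigma)\ge\sigma+1$. By Corollary \ref{cor:det} and \eqref{eq:one}, deterministic mechanisms can never go further.

\begin{theorem}[Largest Range with Monotone Elasticity]\label{th:window}\quad\newline
If $\sigma\ge1$, then $\tau^*(\sigma)=\sigma+1$. If $\sigma<1$, then $\tau^*(\sigma)>\sigma+1$. As $\sigma\to0$,
\[
\tau^*(\sigma)\sim\sigma\exp\Big(\frac1\sigma+2-e\Big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:upper}, $G=\rho(\sigma)$ if and only if $Y(\sigma)\ge y^*(\sigma)$. The number $Y(\sigma)$ is continuous in $\tau$, by Lemma \ref{lem:curve} and continuous dependence of solutions on initial data. The guarantee is nonincreasing in $\tau$ because the class grows, and it tends to zero by Proposition \ref{prop:wide}. So $\tau^*$ is finite, $G=\rho(\sigma)$ exactly for $\tau\le\tau^*$, and $Y(\sigma)=y^*(\sigma)$ at $\tau=\tau^*$.

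Let $\sigma\ge1$ and $\tau>\sigma+1$. If $\sigma\ge\hat s$, then $Y(\sigma)=\ell(\sigma)<y^*(\sigma)$ by \eqref{eq:one}. Suppose $\sigma<\hat s$. Since $\tau>2$, we have $\hat m>1$ and $\tau/\hat s=(1+1/\hat m)^{\hat m}>2$. Hence $\hat m>\hat s$ and
\[
Y(\hat s)=\log(1+1/\hat m)<y^*(\hat s).
\]
At any $s\in[1,\hat s)$ with $Y(s)=y^*(s)$, equation \eqref{eq:ode} gives
\[
(Y-y^*)'(s)=\frac1s\Big(\log\Big(1+\frac1s\Big)-\frac1{s(s+1)}\Big)>0,
\]
because $\log(1+1/s)>1/(s+1)$. This cannot happen at the last zero of $Y-y^*$ before $\hat s$. So there is no zero in $[1,\hat s]$, and again $Y(\sigma)<y^*(\sigma)$. We conclude that $\tau^*=\sigma+1$.

Let $\sigma<1$. At $\tau=\sigma+1$ we have $\tau/\sigma>2$, so $\sigma<\hat s$ by \eqref{eq:shat}. Then $Y(\sigma)>\ell(\sigma)=y^*(\sigma)$, and continuity gives $\tau^*>\sigma+1$.

For the limit, set $\tau=\tau^*(\sigma)$ with $\sigma<1$, and write $L\triangleq y^*(\sigma)$. Since $Y(\sigma)=L>\ell(\sigma)$, we have $\sigma<\hat s$. Also $W(\sigma)=1+1/\sigma$, so \eqref{eq:integral} becomes
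\begin{equation}\label{eq:taustar}
\log\frac{\tau^*}\sigma=\frac1\sigma+2+\sigma L-\frac{\tau^*+1}{\hat s}-J(\sigma).
\end{equation}
We show that $J(\sigma)\to0$. On $[\sigma,\min\{\hat s,1/\sigma\}]$ we have $W'\ge-(1+L)/s$. For small $\sigma$, it follows that on this interval
\[
W\ge\frac1\sigma-2(1+L)\log\frac1\sigma\ge\frac1{2\sigma},\qquad Y=\frac{\psi}{sW}\le\frac{2\sigma(1+L)}s .
\]
Beyond $1/\sigma$ we use $Y\le1/s$. Hence $J(\sigma)\le4\sigma(1+L)^2+\sigma\to0$.

Since $\tau^*>1$, we have $(\tau^*+1)/\hat s\le2e$, and \eqref{eq:taustar} shows that $\tau^*\to\infty$. Then $(\tau^*+1)/\hat s\to e$, and \eqref{eq:taustar} gives the result.
\end{proof}

Equation \eqref{eq:taustar} also yields explicit bounds, because
\[
J(\sigma)\le\int_0^\infty\min\{L,1/w\}^2dw=2L,\qquad\frac{\tau^*+1}{\hat s}\le e\Big(1+\frac1{\tau^*}\Big).
\]
For $\sigma=0.05$, substituting $\tau^*>1$ gives $\tau^*>2000$. Substituting this in turn gives $\tau^*>30000$, the example in the introduction.

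\section{Non-Monotone Elasticity}\label{sec:nonmono}

We now keep the bounds \eqref{eq:range} and allow elasticity to rise and fall with price. The iso-elastic types are no longer the worst case. We first bound the guarantee of a seller who knows the shape of demand but not its scale, and then find the worst shape.

\subsection{Demand Known up to Scale}

\begin{proposition}[Unknown Scale]\label{prop:scale}\quad\newline
Let $h\in\mathcal N(\sigma,\tau)$. If $\beta>0$ is finitely attainable on the rescalings of $h$, then
\[
\beta S_h\le\sup_{p\ge1}\,(p-1)D_h(p).
\]
\end{proposition}

\begin{proof}
Let $\varphi(z)\triangleq h(z)-zh'(z)$, with $\varphi(0)\triangleq0$. Then $0\le\varphi\le h$, and $\varphi$ is continuous. Fix $\lambda>1$ and take a mechanism that guarantees $\beta$ on the rescalings by $\lambda^j$, $j=1,\dots,n+1$. Write the quantity and the expected net utility of type $j$ as $\lambda^jz_j$ and $\lambda^ju_j$. Participation and positive profit imply $0\le u_j\le S_h$.

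Type $j+1$ does not imitate type $j$, so
\[
\lambda u_{j+1}-u_j\ge\E\big[\lambda h(z_j/\lambda)-h(z_j)\big]\ge(\lambda-1)\,\E\varphi(z_j/\lambda).
\]
The second inequality uses the tangent to $h$ at $z_j/\lambda$. Summing over $j\le n$ gives
\[
\sum_{j=1}^nu_j\ge\sum_{j=1}^n\E\varphi(z_j/\lambda)-\frac{\lambda S_h}{\lambda-1}.
\]
The guarantee says that $\beta S_h\le\E[h(z_j)-z_j]-u_j$. Averaging over $j\le n$ and letting $n\to\infty$,
\[
\beta S_h\le\sup_{z\ge0}\{h(z)-z-\varphi(z/\lambda)\}.
\]
The supremum may be restricted to the compact interval on which $h(z)\ge z$, where $\varphi$ is uniformly continuous. As $\lambda\downarrow1$ it therefore converges to $\sup_z z(h'(z)-1)$, which is the stated bound.
\end{proof}

Thus the textbook monopoly price gives the optimal guarantee for any demand curve in $\mathcal N(\sigma,\tau)$ that is known up to scale. This extends the optimality result in Theorem 3 of BHM beyond constant elasticity.

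\subsection{A Random Mark-Up}

Let $p_L\triangleq1+1/\tau$ and $p_H\triangleq1+1/\sigma$ be the monopoly prices for the two extreme elasticities. Let $\mu$ be the measure with density $1/(p-1)$ on $(p_L,p_H)$, an atom of size $p_L^{\tau+1}-p_L$ at $p_L$, and an atom of size $p_H$ at $p_H$. Its total mass is
\[
N\triangleq\log\frac\tau\sigma+\Big(1+\frac1\tau\Big)^{\tau+1}+\frac1\sigma-\frac1\tau .
\]

\begin{theorem}[Optimal Guarantee without Monotonicity]\label{th:nonmono}\quad\newline
On $\mathcal N(\sigma,\tau)$, problems (A) and (B) have the common value $G^N(\sigma,\tau)=1/N$. It is attained by a random price with distribution $\mu/N$. If $\tau>\sigma$, then $G^N(\sigma,\tau)<\rho(\sigma)$ and no deterministic mechanism is optimal.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, $D_h(p)\le D_h(p_L)(p/p_L)^{-\tau-1}$ for $1\le p\le p_L$, and $D_h(p)\le D_h(p_H)(p/p_H)^{-\sigma-1}$ for $p\ge p_H$. Integrating these two bounds,
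\begin{align*}
S_h&\le\frac{p_L^{\tau+1}-p_L}\tau D_h(p_L)+\int_{p_L}^{p_H}D_h(p)\,dp+\frac{p_H}\sigma D_h(p_H)\\
&=\int(p-1)D_h(p)\,d\mu(p).
\end{align*}
So the random price guarantees $1/N$.

For the converse, consider the type with demand
\[
D^\dagger(p)\triangleq
\begin{cases}
\tau\,(p/p_L)^{-\tau-1}&\text{if }p\le p_L;\\
1/(p-1)&\text{if }p_L\le p\le p_H;\\
\sigma\,(p/p_H)^{-\sigma-1}&\text{if }p\ge p_H.
\end{cases}
\]
On the middle interval its absolute elasticity is $p/(p-1)$, which falls from $1+\tau$ to $1+\sigma$. So this type belongs to $\mathcal N(\sigma,\tau)$. Its profit $(p-1)D^\dagger(p)$ increases up to $p_L$, equals one on $[p_L,p_H]$, and decreases afterwards. The bound on $S_h$ above holds with equality, so its efficient surplus is $N$. Proposition \ref{prop:scale} and Lemma \ref{lem:finite} show that the value of (B) is at most $1/N$.

Now let $\tau>\sigma$. The curve $D^\dagger$ lies above $\sigma(p/p_H)^{-\sigma-1}$, strictly so on $[1,p_H)$. The latter curve has efficient surplus $1/\rho(\sigma)$. Hence $1/N<\rho(\sigma)$.

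Finally, fix a uniform price $p$. Consider the demand curve that agrees with $D^\dagger$ at $p$ and has absolute elasticity $1+\tau$ below $p$ and $1+\sigma$ above $p$. It lies weakly above $D^\dagger$ and differs from it on an interval, so its efficient surplus exceeds $N$. It yields a profit of at most one at $p$. Thus no uniform price guarantees $1/N$, and by Theorem \ref{th:det} no deterministic mechanism does.
\end{proof}

The two classes call for different uses of chance. With monotone elasticity, the buyer's choice of service class reveals a bound on the surplus lost to the mark-up, and screening is valuable. Without monotonicity, a single demand shape is already the worst case, and the seller gains nothing by eliciting it.

For wide ranges the two guarantees are nevertheless close. By Proposition \ref{prop:wide}, $1/G^N-1/G\to1+1/\sigma$ as $\tau\to\infty$. For absolute elasticities in $[2,101]$, the random price guarantees about $12.0$ percent of the efficient surplus without any monotonicity. Deterministic mechanisms guarantee only about $4.3$ percent even with it.

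\section{Conclusion}

We determined the best profit guarantee of a seller with constant marginal cost who knows only bounds on the elasticity of demand. The guarantee of BHM cannot be freed of its monotonicity assumption. Its range of width one is the largest possible exactly when the lowest absolute elasticity is at least two. A constant mark-up is always the best deterministic policy, but for wide ranges the seller does much better by rationing or by randomizing the mark-up.

The results for iso-elastic types carry over to the quality model of \citet{mr78} once output is measured in units of cost. With cost $q^\eta/\eta$ and utility $vq^\gamma$, where $0<\gamma<\eta$, the buyer is an iso-elastic type with $s=\gamma/(\eta-\gamma)$. Theorem \ref{th:upper} then gives the optimal guarantee when $v>0$ is unknown and $\gamma$ is known only to lie in a compact subinterval of $(0,\eta)$.

Our argument does not carry over to procurement. There the agent's cost is convex, and all-or-nothing lotteries are no longer the strongest deterrent to imitation. We leave that problem open.

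\newpage

\end{document}
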